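# Limits of weight tuning in iterative distributed moving horizon estimation of unstable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unconstrained distributed moving horizon estimator of Li, Bo, Qin and Yin needs weights that make its iteration convergent and its estimation error stable. We give sharp conditions for the existence of such weights in two settings.

In the first, the plant has a dominant unstable real mode that every subsystem excites and every measured subsystem sees, and the individual weight blocks have bounded condition numbers. Let $\tau$ be the least number of subsystems from which the plant is stabilizable. For long horizons, convergence is compatible with a bounded error gain if and only if $\tau\le2$. With a relaxation step $\omega\in(0,2)$, the condition becomes $\omega\le2/\tau$. When it fails, the gain grows exponentially with the horizon.

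In the second, all states are measured and the noise weight is fixed at the identity. Suitable weights exist whenever $\|A\|\le1+\sqrt2$. For every larger norm, we construct a plant for which no horizon, prior weight and disturbance weight work. For symmetric plants, the exact threshold is found at every horizon. With a single sensor, the threshold falls to $1$ even if all weights are free.

**Keywords:** Distributed state estimation, moving horizon estimation (MHE), block Jacobi iteration, stabilizability, lower bounds

## 1 Introduction

Partition-based estimation assigns each part of a large plant to a local estimator. In the iterative form of distributed moving horizon estimation (DMHE), these estimators exchange solutions several times per sample in order to approach the centralized estimate. The same weighting matrices govern both the convergence of this exchange and the stability of the estimation error. For unstable plants the two requirements conflict, because convergence favors small corrections and stability needs large ones.

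Non-iterative partition-based estimators were developed in [2]. Schneider and Marquardt [3] gave sufficient conditions for convergence and stability of an iterative scheme. Schneider [4] noted that a suitable partition may fail to exist, and designed an estimator without restrictions on the partition. More recent work treats recursive arrival costs [5] and design trade-offs for networked observers [6].

Li, Bo, Qin and Yin [1] extended [3] by estimating and penalizing the system disturbances. Their unconstrained estimator, DMHE-1, has one spectral condition for convergence and another for stability. For $\|A\|>1$, Remark 2 of [1] recommends tuning the prior weight to balance the two. To our knowledge, none of these works determines when such a balance exists, or what it costs to restore it by damping.

This paper addresses both questions.

- Section 3 treats long horizons, for plants with a dominant mode (Assumption 1) and weight blocks with bounded condition numbers. The largest step in $(0,2)$ compatible with a bounded error gain is exactly $2/\tau$ when $\tau\ge2$ (Theorem 1). In that case, a bounded gain makes every stationary block-diagonal iteration exponentially slow (Theorem 2). Whatever $\tau$ is, convergence of the undamped iteration forces a gain exponential in the number of uniformly expanding modes, provided the subsystems have bounded size (Theorem 3).
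- Section 4 treats fully measured plants with unit noise weight. The balance always exists up to $\|A\|=1+\sqrt2$, and this constant is optimal (Theorem 4).
- Section 5 shows that, with a single sensor, the balance can fail at $\|A\|<1+\varepsilon$ for all horizons and all weights (Theorem 5).

The convergence test for relaxed Jacobi iterations is classical; see [7] for these methods. The number $\tau$ is a stabilizability version of Olshevsky's minimal controllability number [8]. Theorem 3 is similar in spirit to the exponential energy bounds for networks with few control nodes [9]. The difference is that here every estimator is available, and it is the convergence requirement that disables all but a few.

## 2 Preliminaries

### 2.1 Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_P^2=x^{\mathrm T}Px$. The spectral radius is $\rho(\cdot)$, and $\prec,\preceq$ denote the order on symmetric matrices. The *gain* of a square matrix $F$ is
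$$\gamma(F)=\sum_{j\ge0}\|F^j\|\in[1,\infty].$$
It is finite exactly when $\rho(F)<1$. Up to a dimensional factor, it is the worst-case amplification of a bounded perturbation of the recursion $e^+=Fe$.

We use one elementary fact.

**(F)** Let $X$ be $m\times m$, with $\|X\|,|\beta|\le L_0$. If the smallest singular value of $X-\beta I$ is at most $\varepsilon L_0$, then $X$ has an eigenvalue within $2L_0\varepsilon^{1/m}$ of $\beta$.

Indeed, $|\det(X-\beta I)|\le\varepsilon L_0(2L_0)^{m-1}$.

### 2.2 System description

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad C=\operatorname{diag}\{C_1,\dots,C_n\}.\tag{1}$$
The state $x\in\mathbb R^d$ is split into $n$ subsystem states $x^i$, and $(C,A)$ is observable. A subsystem may have no sensor. Known inputs do not affect the estimation error and are omitted.

For a set $\mathcal I$ of subsystems, let $E_{\mathcal I}$ consist of the corresponding columns of the identity. Define
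$$\tau=\min\{|\mathcal I|:(A,E_{\mathcal I})\text{ is stabilizable}\}.$$
By the Hautus test, $(A,E_{\mathcal I})$ fails to be stabilizable exactly when some left eigenvector of $A$, with eigenvalue of modulus at least one, vanishes on $\mathcal I$.

### 2.3 Iterative distributed moving horizon estimation

A *tuning* consists of a horizon $N\ge1$ and positive definite block-diagonal weights $P,Q,R$ for the prior, the disturbances and the noise. As in [1, Theorem 3], stability refers to the noise-free error dynamics.

Let $e$ be the error of the prior estimate. Let $z_0$ be the correction to this estimate, and let $z_1,\dots,z_N$ be the disturbance estimates. Twice the objective function of [1] is
$$J(z;e)=\|z_0\|_{P^{-1}}^2+\sum_{t=1}^N\|z_t\|_{Q^{-1}}^2+\sum_{t=0}^N\|C\xi_t\|_{R^{-1}}^2,\quad \xi_0=e+z_0,\quad \xi_t=A\xi_{t-1}+z_t.\tag{2}$$
Write the stacked vector $(R^{-1/2}C\xi_t)_{t=0}^N$ as $Oe+\Pi z$, so that $J=\|z\|_W^2+\|Oe+\Pi z\|^2$ with $W=\operatorname{diag}\{P^{-1},Q^{-1},\dots,Q^{-1}\}$. Put $H=W+\Pi^{\mathrm T}\Pi$. Obtain $D$ from $H$ by setting to zero all entries that couple different subsystems.

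With $z^\star$ the minimizer of (2), the iteration is
$$z^{[p]}-z^\star=T(z^{[p-1]}-z^\star),\qquad T=I-\omega D^{-1}H,\qquad z^{[0]}=0.\tag{3}$$
DMHE-1 is the case $\omega=1$, with $D=M_d$ and $H=M_d+M_r$ in the notation of [1]. The eigenvalues of $D^{-1}H$ are positive, so
$$\rho(T)<1\iff\omega H\prec2D.\tag{4}$$
A tuning satisfying (4) is called *convergent*. Since $T$ is self-adjoint in the inner product defined by $H$, a convergent tuning has $J(z^{[p]};e)\le J(0;e)$ for every $p$.

The next prior is obtained by propagating the estimate with $A$. With $p$ iterations per sample, the estimation error therefore evolves by a matrix $F_p$. The vector $F_pe-Ae$ is the correction $z_0^{[p]}$ computed for the prior error $Ae$.

Define $G$ by $e^{\mathrm T}Ge=\min\{J(z;e):z_0=0\}$. Then $G\preceq O^{\mathrm T}O$, and $G\succ0$ for $N\ge d-1$. Dynamic programming gives $G=G_N$, where
$$G_0=C^{\mathrm T}R^{-1}C,\qquad G_{t+1}=G_0+A^{\mathrm T}G_t(I+QG_t)^{-1}A.\tag{5}$$
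The minimum of (2) is $e^{\mathrm T}Me$ with $M=G(I+PG)^{-1}$, and $z_0^\star=-PMe$. Hence
$$F:=F_\infty=(I+PG)^{-1}A=(I-PM)A,\qquad \|PMe\|^2\le\|P\|\,e^*Me.\tag{6}$$
A convergent tuning with $\rho(F)<1$ is called *balanced*. For $\omega=1$, these are exactly the two conditions in Theorems 2 and 3 of [1].

## 3 Stability analysis for long horizons

### 3.1 A necessary and sufficient condition

**Assumption 1.** There are numbers $\lambda>\mu>1$ such that $\lambda$ is a simple eigenvalue of $A$ and all other eigenvalues have modulus less than $\mu$. The left and right eigenvectors $\ell,r$ for $\lambda$, normalized by $\ell^{\mathrm T}r=1$, satisfy $\ell^i\ne0$ for every subsystem and $C_ir^i\ne0$ for every subsystem with sensors.

By the Perron–Frobenius theorem, this holds for scalar subsystems whenever $A$ is nonnegative and primitive with $\rho(A)>1$.

A tuning is *$\kappa$-regular* if each block $P_i,Q_i,R_i$ has condition number at most $\kappa$. The relative sizes of different blocks are unrestricted. For scalar subsystems with at most one sensor each, every tuning is $1$-regular.

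**Theorem 1.** *Let Assumption 1 hold, and fix $\omega\in(0,2)$ and $\kappa\ge1$. There are $c>0$ and $N_0$ such that the following hold for every $N\ge N_0$.*

*(a) If $\omega\tau\le2$, some convergent $1$-regular tuning has $\gamma(F)\le c$.*

*(b) If $\omega\tau>2$, every convergent $\kappa$-regular tuning has $\gamma(F)\ge c^{-1}(\lambda/\mu)^{2N/3}$.*

*(c) If $\omega\tau>2$ and $A$ has no eigenvalue on the unit circle, every convergent $\kappa$-regular tuning with $\|Q\|\|R^{-1}\|\le\kappa$ has $\rho(F)>1$.*

Part (c) covers the procedure suggested in [1], where $Q$ and $R$ are fixed and $P$ is tuned.

The proof uses five lemmas. A common rescaling of $P,Q,R$ changes neither $T$ nor $F_p$, so we take $\|R^{-1}\|=1$. Put $h_i=\max\{\|P_i\|,\|Q_i\|\}$, and number the subsystems so that $h_1\ge\dots\ge h_n$. Let $\nu=\lfloor2/\omega\rfloor$.

In this section, $c$ denotes constants that depend only on the partitioned plant and on $\mu,\kappa,\omega$. Lemmas 1–3 assume Assumption 1 and $\kappa$-regularity. Under these hypotheses,
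$$\|Ox\|\le c\mu^N\|x\|\quad\text{if }\ell^{\mathrm T}x=0,\qquad\qquad Y:=\|Or\|\ge\lambda^N/c.\tag{7}$$
The second bound holds because some block satisfies $R_i^{-1}\succeq I/\kappa$.

**Lemma 1.** *For each $i$ there is a vector $\zeta^i$, supported on the variables of subsystem $i$, with*
$$\|\zeta^i\|_W^2\le c/h_i,\qquad\|\Pi\zeta^i-Or\|\le c\mu^N.$$

*Proof.* Let $x=E_{\{i\}}\ell^i/\|\ell^i\|^2$, so that $\ell^{\mathrm T}(x-r)=0$. If $h_i=\|P_i\|$, take $z_0=x$. Otherwise take $z_1=\lambda x$. Set all other variables to zero. Regularity gives the first bound.

In the first case, the trajectory differs from $\lambda^tr$ by $A^t(x-r)$. In the second, it differs by $-r$ at $t=0$ and by $\lambda A^{t-1}(x-r)$ afterwards. The second bound follows from (7). $\square$

Thus every estimator can reproduce almost the same output. The next lemma shows that convergence permits only $\nu$ of them to do so cheaply.

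**Lemma 2.** *If $n>\nu$ and $N$ is large, every convergent tuning has $h_{\nu+1}\le c\lambda^{-2N}$.*

*Proof.* Let $z=\zeta^1+\dots+\zeta^{\nu+1}$ and $\varepsilon=c(\mu/\lambda)^N$. By Lemma 1 and (7),
$$z^{\mathrm T}Hz\ge(\nu+1)^2(1-\varepsilon)^2Y^2,\qquad z^{\mathrm T}Dz\le(\nu+1)\big((1+\varepsilon)^2Y^2+c/h_{\nu+1}\big).$$
Insert these in (4). Since $\omega(\nu+1)>2$ and $\varepsilon\to0$, we obtain $Y^2\le c/h_{\nu+1}$ for large $N$. $\square$

**Lemma 3.** *If $\tau\ge2$, then $1/h_\tau\le c\,\gamma(F)^3\mu^{2N}$.*

*Proof.* Subsystems $1,\dots,\tau-1$ do not stabilize the plant. Hence $\psi^*A=\beta\psi^*$ for some $|\beta|\ge1$ and some unit vector $\psi$ that vanishes on these subsystems. Since $\ell^1\neq0$, we have $\beta\ne\lambda$. A unit right eigenvector $x$ for $\beta$ thus satisfies $\ell^{\mathrm T}x=0$.

The choice $z=0$ in (2) gives $x^*Mx\le c\mu^{2N}$. For general $e$, the choice $z=-(\ell^{\mathrm T}e)\zeta^1$ gives
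$$\|M\|\le c(\mu^{2N}+1/h_1).\tag{8}$$
Using (6) and $\|\psi^*P\|\le h_\tau$, we obtain
$$\|(F-\beta I)x\|\le c\,h_1^{1/2}\mu^N,\qquad\|\psi^*(F-\beta I)\|\le c\,h_\tau(\mu^{2N}+1/h_1).\tag{9}$$

We may assume that $\gamma=\gamma(F)$ is finite. The Neumann series gives $\|(F-\beta I)^{-1}\|\le\gamma$, so both left sides in (9) are at least $1/\gamma$. The first inequality yields $1/h_1\le c\gamma^2\mu^{2N}$. Substituting this in the second proves the claim. $\square$

The last two lemmas turn approximate eigenvalues into true ones. They do not need Assumption 1 and are used again in Section 4.

**Lemma 4.** *Let $A^q+\chi_1A^{q-1}+\dots+\chi_qI=0$ and $N\ge q$. Suppose that $\|A\|$, $\|R^{-1/2}C\|$ and all $|\chi_j|$ are at most $c_0$, and that $\sum_{t\ge1}\|z_t\|^2\le c_0J(z;e)$ for all $z,e$. Then $A^{\mathrm T}GA\preceq LG$, where $L$ depends only on $q$ and $c_0$.*

*Proof.* Let $z$, with $z_0=0$, attain $g=e^{\mathrm T}Ge$, and let $\xi$ be its trajectory. Extend them by $z_{N+1}=0$ and $\xi_{N+1}=A\xi_N$. Put $\chi_0=1$, $\chi_t=0$ for $t>q$, and $A_t=\sum_{j=0}^t\chi_jA^{t-j}$. Then $A_t=0$ for $t\ge q$.

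The sequence $\xi'_t=\xi_{t+1}-A_tz_1$, $0\le t\le N$, starts at $Ae$ and is driven by $z'_t=z_{t+1}-\chi_tz_1$, $t\ge1$. Its cost is therefore at least $e^{\mathrm T}A^{\mathrm T}GAe$. We bound this cost by the triangle inequality.

The terms $\xi_1,\dots,\xi_N$ and $z_2,\dots,z_N$ cost at most $g$ in total. At most $2q$ nonzero terms involve $z_1$. Each costs $O(g)$, because $\|z_1\|_{Q^{-1}}^2\le g$ and $\|z_1\|^2\le c_0g$. Finally, the identity
$$\sum_{j=0}^q\chi_j\xi_{N+1-j}=\sum_{j=0}^{q-1}A_jz_{N+1-j}$$
gives $\|C\xi_{N+1}\|_{R^{-1}}^2=O(g)$. All implied constants depend only on $q$ and $c_0$. $\square$

**Lemma 5.** *Let $G\succ0$, $S_0,S_1\succeq0$ and $\Lambda$ be $m\times m$ matrices with $\Lambda^{\mathrm T}G\Lambda\preceq LG$. Put $\varepsilon=\|S_1^{1/2}(G^{-1}+S_0)^{-1}S_1^{1/2}\|$. Every eigenvalue of $(I+S_0G)^{-1}\Lambda$ lies within $2\sqrt L\,\varepsilon^{1/m}$ of an eigenvalue of $(I+(S_0+S_1)G)^{-1}\Lambda$.*

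*Proof.* Let $X_j=G^{1/2}S_jG^{1/2}$ and $\tilde\Lambda=G^{1/2}\Lambda G^{-1/2}$, so $\|\tilde\Lambda\|\le\sqrt L$. The two matrices are similar to $(I+X_0)^{-1}\tilde\Lambda$ and $(I+X_0+X_1)^{-1}\tilde\Lambda$. The definition of $\varepsilon$ gives $X_1\preceq\varepsilon(I+X_0)$, and hence
$$0\preceq(I+X_0)^{-1}-(I+X_0+X_1)^{-1}\preceq\varepsilon I.$$
Now apply (F) with $L_0=\sqrt L$. $\square$

**Proof of Theorem 1.** (a) Choose a stabilizing set $\mathcal I$ of size $\tau$ and write $E=E_{\mathcal I}$. Take
$$R=I,\qquad P=Q=EE^{\mathrm T}+\delta(I-EE^{\mathrm T}).$$
Let $z=\sum_{i\in\mathcal I}z^i$, with $z^i$ supported on subsystem $i$. Then $\|\Pi z\|^2\le\tau\sum_i\|\Pi z^i\|^2$. Since $\omega\tau\le2$, it follows that $z^{\mathrm T}(2D-\omega H)z\ge(2-\omega)\|z\|^2$.

The complementary diagonal block of $2D-\omega H$ is $(2-\omega)\delta^{-1}I$ plus a matrix independent of $\delta$. The off-diagonal blocks do not depend on $\delta$. By a Schur complement, (4) holds for each $N$ and all sufficiently small $\delta>0$.

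At $\delta=0$, (5) is the Riccati recursion of $(A,E)$ with state weight $C^{\mathrm T}C$ and input weight $I$. For $(A,E)$ stabilizable and $(C,A)$ observable, this recursion converges to a matrix $G_\infty$ with $\rho((I+EE^{\mathrm T}G_\infty)^{-1}A)<1$ (see [10, Chapter 4] for the dual form). The matrix $F$ is continuous in $\delta\ge0$, and $\gamma$ is continuous on stable matrices. Taking $N$ large, and then $\delta$ small depending on $N$, proves (a).

(b) Here $\tau\ge\nu+1\ge2$. Lemmas 2 and 3 give $\lambda^{2N}\le c\,\gamma(F)^3\mu^{2N}$.

(c) Take $\beta,\psi,x$ as in Lemma 3. Now $|\beta|>1$. As $A$ has finitely many eigenvalues, it suffices to show that $F$ has an eigenvalue within $o(1)$ of $\beta$, uniformly over the tunings.

Suppose first that $h_1<(\lambda\mu)^{-N}$. By (6) and (8), $\|PM\|^2\le h_1\|M\|\le c$, so $\|F\|\le c$. By (9), $\|(F-\beta I)x\|\le c(\mu/\lambda)^{N/2}$. Fact (F) applies.

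Suppose next that $h_1\ge(\lambda\mu)^{-N}$. Write $P=S_0+S_1$, where $S_0$ contains the blocks $1,\dots,\tau-1$. Since $\psi^*S_0=0$, the matrix $(I+S_0G)^{-1}A$ has the eigenvalue $\beta$.

The quadratic form of $(G^{-1}+S_0)^{-1}$ is the minimum of (2) with $z_0$ restricted to these blocks. The vector used for (8) meets this restriction, so $\|(G^{-1}+S_0)^{-1}\|\le c(\lambda\mu)^N$. Also $\|S_1\|\le h_\tau\le c\lambda^{-2N}$ by Lemma 2. Because $\|Q\|\le\kappa$, Lemma 4 applies with the characteristic polynomial of $A$. Lemma 5, with $\varepsilon\le c(\mu/\lambda)^N$, completes the proof. $\square$

**Remark 1.** For DMHE-1 itself, the criterion is that two subsystems must suffice to stabilize the whole plant. The uneven weights in part (a) cannot be avoided. By Lemma 2, all but two estimators must have $P_i$ and $Q_i$ of order at most $\lambda^{-2N}$.

For example, take four scalar subsystems with $C=I$ and $A=1.01I+0.001\cdot\mathbf 1\mathbf 1^{\mathrm T}$. The eigenvalue $1.01$ has multiplicity three, and $\tau=3$. Parts (b) and (c) therefore apply to this weakly coupled, fully measured plant.

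**Remark 2.** Computing the critical step $2/\tau$ is NP-hard under Assumption 1. We adapt the hitting set reduction of [8]. Given nonempty sets $\mathcal S_j$ whose union is the ground set, use the scalar subsystems
$$x_e^+=\epsilon_ex_e,\qquad x_j^+=\beta_jx_j+\sum_{e\in\mathcal S_j}x_e,\qquad x_0^+=3x_0+\sum_jx_j,\qquad y=x_0,$$
with distinct $\epsilon_e\in(0,1)$ and distinct $\beta_j\in(1,2)$. Every right eigenvector has $x_0\neq0$, and the left eigenvector for $3$ is positive. So the plant is observable and satisfies Assumption 1. The left eigenvector for $\beta_j$ has support $\{j\}\cup\mathcal S_j$. Hence $\tau$ is the size of a smallest hitting set.

### 3.2 Convergence rate of the iteration

Damping or proximal terms can restore convergence. Both replace $D$ by another block-diagonal matrix. If $\tau\ge2$ and the gain is to stay bounded, every such modification converges exponentially slowly.

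**Theorem 2.** *Let Assumption 1 hold, let $\tau\ge2$, and fix $\kappa$. For all large $N$, every $\kappa$-regular tuning and every $\tilde D\succ0$ that is block diagonal with respect to the subsystems satisfy*
$$\rho(I-\tilde D^{-1}H)\ge1-c\,\gamma(F)^3(\mu/\lambda)^{2N}.$$

**Proof of Theorem 2.** We may assume that the left side is below one. Then $H\prec2\tilde D$, and taking diagonal blocks gives $D\prec2\tilde D$. For $z=\zeta^1-\zeta^2$, Lemmas 1 and 3 give
$$z^{\mathrm T}Hz\le c(\mu^{2N}+1/h_2)\le c\,\gamma(F)^3\mu^{2N},\qquad z^{\mathrm T}Dz\ge\lambda^{2N}/c.$$
The smallest eigenvalue of $\tilde D^{-1}H$ is at most $2z^{\mathrm T}Hz/z^{\mathrm T}Dz$. $\square$

**Remark 3.** The hypothesis $\tau\ge2$ is necessary. If $\tau=1$ and $\omega=1$, the tuning in Theorem 1(a) has $D^{-1/2}(H-D)D^{-1/2}\to0$ as $\delta\to0$, so $\rho(T)\to0$.

### 3.3 Plants with many unstable modes

An arbitrarily small perturbation of $A$ can reduce $\tau$ to one. The next bound does not depend on $\tau$, and it holds for any number of iterations.

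**Theorem 3.** *Let Assumption 1 hold, fix $\omega\in(0,2)$ and $\kappa$, and let $n>\nu$. Let $\bar d$ be the total dimension of the $\nu$ largest subsystems. Suppose that $\|Ax\|\ge b\|x\|$, with $b>1$, on an $A$-invariant subspace $\mathcal V\subset\ker\ell^{\mathrm T}$ of dimension $m\ge1$. For all large $N$, every convergent $\kappa$-regular tuning and every $p\in\{1,2,\dots,\infty\}$ satisfy*
$$\gamma(F_p)\ge\Big(b^{-\lfloor(m-1)/\bar d\rfloor}+c(\mu/\lambda)^N\Big)^{-1}.$$

**Proof of Theorem 3.** Write $F_p-A=U+U'$, where $U$ contains the rows of subsystems $1,\dots,\nu$. Then $\operatorname{rank}U\le\bar d$. For $x\in\mathcal V$, Lemma 2 and (7) give
$$\|U'x\|^2\le h_{\nu+1}J(z^{[p]};Ax)\le h_{\nu+1}J(0;Ax)\le\varepsilon^2\|x\|^2,\qquad\varepsilon=c(\mu/\lambda)^N.$$

Let $j=\lfloor(m-1)/\bar d\rfloor$. Since $j\bar d<m$, some unit $x\in\mathcal V$ satisfies $UA^tx=0$ for $0\le t<j$. Therefore
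$$A^jx=F_p^jx-\sum_{t=0}^{j-1}F_p^{j-1-t}U'A^tx.$$
As $\|A^tx\|\le\|A^jx\|$, we get $\|A^jx\|\le\gamma(F_p)(1+\varepsilon\|A^jx\|)$. Divide by $\|A^jx\|\ge b^j$. $\square$

**Remark 4.** Consider DMHE-1 with scalar subsystems. Let $A$ be symmetric, with $m$ eigenvalues besides $\lambda$ of modulus at least $b$. The lower bound tends to $b^{\lfloor(m-1)/2\rfloor}$ as $N\to\infty$. Centralized MHE attains a gain arbitrarily close to one by taking $P$ large.

## 4 Stability thresholds for fully measured plants

In this section, $\omega=1$ and $C=R=I$. If each $C_i$ has full column rank and $R$ is prescribed, local changes of coordinates reduce (2) to this case.

### 4.1 The thresholds

Define
$$g_N(s)=\sum_{t=0}^Ns^{2t},\qquad\theta_N=\min_{s>1}\frac{g_N(s)}{s-1},$$
and let $a_N>1$ solve $g_N(a_N)=\theta_N+2$. Then $a_1=1+\sqrt2$, $a_2\approx1.93$ and $a_3\approx1.70$.

Bernoulli's inequality and the choice $s=1+1/N$ give $N(N+1)\le\theta_N\le e^2N(N+1)$. For fixed $x>0$, we have $g_N(1+x\ln N/(2N))=N^{1+x+o(1)}$. Hence
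$$a_N=1+(1+o(1))\frac{\ln N}{2N}.$$

**Theorem 4.** *Let $\omega=1$ and $C=R=I$.*

*(a) If $\|A\|\le1+\sqrt2$, every partition admits a balanced tuning with $N=1$. For every $a>1+\sqrt2$, there is a symmetric $A$ with positive entries and $\|A\|=a$ for which, with scalar subsystems, no choice of $N,P,Q$ is balanced.*

*(b) Fix $N$. If $A$ is symmetric and $\|A\|\le a_N$, every partition admits a balanced tuning with horizon $N$. For every $a>a_N$, there is a symmetric $A$ with positive entries and $\|A\|=a$ for which, with scalar subsystems, no choice of $P,Q$ is balanced at horizon $N$.*

We need two properties of the minimizer $s_N$ in the definition of $\theta_N$:
$$s_N\le a_N,\qquad g_N(s_N)>4.\tag{10}$$
The minimizer is the zero of the increasing function $g_N'(s)(s-1)-g_N(s)$. For $N=1$ it is $1+\sqrt2$, and both properties hold. For $N\ge2$ this function is positive at $2$, so $s_N<2$ and $g_N(s_N)=(s_N-1)\theta_N<g_N(a_N)$. The second property is immediate for $N\ge3$, and follows from $s_2>3/2$ for $N=2$.

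### 4.2 Construction of the plants

Divide $n$ scalar subsystems into $m$ equal groups. Let the columns of $V\in\mathbb R^{n\times m}$ be the normalized indicator vectors of the groups. For $1<s<a$, set
$$A=V\Lambda V^{\mathrm T},\qquad\Lambda=sI+(a-s)uu^{\mathrm T},\qquad u=\mathbf 1/\sqrt m.\tag{11}$$
Each state is thus replaced by $s$ times its group average plus $a-s$ times the global average. The matrix $A$ is symmetric, has positive entries, and has norm $a$.

Put $\alpha=g_N(a)-1$, $\varphi=g_N(s)-1$ and $Z=\varphi I+(\alpha-\varphi)uu^{\mathrm T}$. Then $O^{\mathrm T}O=I+VZV^{\mathrm T}$. By (5), for every $Q$,
$$G=I+VZ'V^{\mathrm T}\quad\text{with}\quad0\preceq Z'\preceq Z.$$

Let $\tilde P=(P^{-1}+I)^{-1}$, with diagonal entries $\pi_i\in(0,1)$. The matrix $S=V^{\mathrm T}\tilde PV$ is diagonal, and its entry $\sigma_j$ is the mean of the $\pi_i$ in group $j$. Since $I+PG=(I+P)(I+\tilde PVZ'V^{\mathrm T})$, the nonzero eigenvalues of $F$ are those of
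$$\hat F=(I+SZ')^{-1}(I-S)\Lambda=(I+\hat S\hat G)^{-1}\Lambda,\qquad\hat S=S(I-S)^{-1},\quad\hat G=I+Z'.\tag{12}$$

Every diagonal entry of $VZV^{\mathrm T}$ equals $\Delta=(\alpha+(m-1)\varphi)/n$. Restricting (4) to the variable $z_0$ shows that every convergent tuning satisfies
$$VZV^{\mathrm T}\prec\tilde P^{-1}+2\Delta I.\tag{13}$$

The first lemma below handles a fixed horizon. The second handles all long horizons, uniformly in $n$.

**Lemma 6.** *Fix $N,m,a,s$. Suppose that $\varphi>3$ and $\varrho^m>2$, where $\varrho=s(\alpha-1)/(\alpha+\varphi)$. For all large $n$, every convergent tuning has $\rho(F)>1$.*

*Proof.* Since $\tilde P^{-1}\succeq I$, (13) gives $VZV^{\mathrm T}\prec(1+2\Delta)\tilde P^{-1}$. Equivalently, $S\prec(1+2\Delta)Z^{-1}$. Thus
$$\sigma_j<\frac{1+2\Delta}{\varphi},\qquad\frac1m\sum_j\sigma_j=u^{\mathrm T}Su<\frac{1+2\Delta}{\alpha}.$$
By monotonicity of the determinant and the formula for a rank-one update,
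$$\det(I+SZ')\le\det(I+SZ)\le(1+\alpha u^{\mathrm T}Su)\prod_j(1+\varphi\sigma_j)\le(2+2\Delta)\prod_j(1+\varphi\sigma_j).$$
With $f(\sigma)=s(1-\sigma)/(1+\varphi\sigma)$, it follows that $\det\hat F\ge(2+2\Delta)^{-1}\prod_jf(\sigma_j)$.

The function $\ln f$ is decreasing, and it is convex on $[0,(\varphi-1)/(2\varphi)]$. This interval contains every $\sigma_j$ once $3+4\Delta\le\varphi$. Jensen's inequality then gives
$$\det\hat F\ge\frac{f\big((1+2\Delta)/\alpha\big)^m}{2+2\Delta}.$$
As $n\to\infty$, we have $\Delta\to0$, and the right side tends to $\varrho^m/2>1$. $\square$

**Lemma 7.** *Fix $m\ge5$ and $1<s<a$. There is $N_0$, independent of $n$, such that every convergent tuning with $N\ge N_0$ has $\rho(F)>1$.*

*Proof.* Since $\varphi/\alpha\to0$ as $N\to\infty$, we may assume $n\Delta/\alpha\le6/5$ and $\alpha\ge12m$. Put $y_i=\Delta\pi_i$. Because $VZV^{\mathrm T}\succeq(\alpha/n)\mathbf 1\mathbf 1^{\mathrm T}$, (13) implies
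$$\sum_{i=1}^n\frac{y_i}{1+2y_i}<\frac{n\Delta}{\alpha}\le\frac65.$$
So at most two of the $y_i$ exceed $2$, and the others sum to at most $6$. Outside at most two exceptional groups, we therefore have $\sigma_j\le6m/(n\Delta)\le6m/\alpha$ and $\hat S_{jj}\le12m/\alpha$.

Obtain $K$ from $\hat S$ by setting the exceptional entries to zero, and define
$$S_1=K-\frac{Kuu^{\mathrm T}K}{u^{\mathrm T}Ku},\qquad S_0=\hat S-S_1.$$
Both matrices are positive semidefinite, $S_1u=0$, and $\operatorname{rank}S_0\le3$. As $m\ge5$, some $\psi\ne0$ satisfies $S_0\psi=0$ and $u^{\mathrm T}\psi=0$. It is a left eigenvector of $(I+S_0\hat G)^{-1}\Lambda$ with eigenvalue $s$. Moreover,
$$\|S_1^{1/2}(\hat G^{-1}+S_0)^{-1}S_1^{1/2}\|\le\|S_1^{1/2}(I+Z)S_1^{1/2}\|\le\frac{12m(1+\varphi)}{\alpha}\longrightarrow0.$$

We have $A(A-sI)(A-aI)=0$. Since $C=R=I$, we also have $\sum_{t\ge1}\|z_t\|^2\le(1+a)^2J$. For $N\ge3$, Lemma 4 gives $A^{\mathrm T}GA\preceq LG$ with $L$ independent of $n$, $N$ and the weights. Multiplying by $V^{\mathrm T}$ and $V$ gives $\Lambda\hat G\Lambda\preceq L\hat G$.

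By Lemma 5 and (12), $\hat F$ has an eigenvalue within $o(1)$ of $s>1$ as $N\to\infty$, uniformly in $n$ and the weights. $\square$

**Proof of Theorem 4.** *Existence.* Let $\|A\|\le a_N$, with $N=1$ or $A$ symmetric. Take $P=\theta^{-1}I$ and $Q=\delta I$. Let $B=O^{\mathrm T}O-I\succeq0$, and let $B_d$ be its block-diagonal part. The $z_0$-block of $2D-H$ is
$$\big((\theta+2)I-O^{\mathrm T}O\big)+2B_d.\tag{14}$$

At $\theta=\theta_N$ both summands are positive semidefinite, because $O^{\mathrm T}O\preceq g_N(a_N)I$. A null vector $x$ of (14) has $B_dx=0$, and hence $Bx=0$, since $B\preceq nB_d$. The first summand then maps $x$ to $(\theta_N+1)x$, so $x=0$. Thus (14) is positive definite at $\theta_N$, and we can fix $\theta\in(0,\theta_N)$ at which it remains so. A Schur complement gives convergence for all small $\delta$.

As $\delta\to0$, $F$ tends to a matrix similar to $A(I+O^{\mathrm T}O/\theta)^{-1}$. In both cases considered, $O^{\mathrm T}O=g_N((A^{\mathrm T}A)^{1/2})$. The singular values of this last product are therefore $s/(1+g_N(s)/\theta)$, where $s$ runs over the singular values of $A$. They are below one because $\theta<\theta_N$. So $\rho(F)<1$ for small $\delta$.

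*Nonexistence in (b).* Use (11) with $s=s_N$. By (10), $s<a$ and $\varphi>3$. The inequality $\varrho>1$ is equivalent to $(s-1)(g_N(a)-2)>g_N(s)$, which is $a>a_N$. Choose $m$ with $\varrho^m>2$ and apply Lemma 6.

*Nonexistence in (a).* Use (11) with $s=1+\sqrt2$. For every $N$ we have $\alpha>\varphi\ge s^2>3$ and $\alpha\ge a^2$. Hence
$$\varrho\ge\varrho_0:=\frac{s(1-a^{-2})}2>\frac{s-s^{-1}}2=1.$$
Choose $m\ge5$ with $\varrho_0^m>2$. Next take $N_0$ from Lemma 7. Finally, take a multiple $n$ of $m$ so large that Lemma 6 applies to each $N<N_0$. The resulting plant has no balanced tuning at any horizon. $\square$

## 5 Case study on a process with one shared sensor

### 5.1 Process description

Three unmeasured units feed a measured collector:
$$x^i_{k+1}=\lambda_ix^i_k\quad(i=1,2,3),\qquad x^4_{k+1}=\delta(x^1_k+x^2_k+x^3_k),\qquad y_k=x^4_k.\tag{15}$$
Each state is a subsystem. The $\lambda_i$ are distinct and at least $a>1$, and $\delta>0$. The plant is observable by a Vandermonde argument, and $\|A\|\le\max_i\lambda_i+\sqrt3\,\delta$.

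### 5.2 Results for DMHE-1

**Theorem 5.** *Let $\omega=1$. Every observable plant with $\|A\|\le1$ has a balanced tuning. For every $\varepsilon>0$, some plant (15) with $\|A\|<1+\varepsilon$ has no balanced choice of $N,P,Q,R$.*

**Proof of Theorem 5.** For the first claim, take $N\ge d$, $R=I$, and $P=Q$ equal to a small multiple of $I$. Then (4) holds. Also $\|F\|<1$ because $G\succ0$, as observed in [1, Remark 2].

For the second claim, let $a=1+\varepsilon/3$, $\delta=\varepsilon/6$ and $\eta=(a-1)/a$. Let $f_i$ be the unit vector in the direction $(\lambda_i^t)_{t=0}^{N-1}$. Read in reverse order, $f_i$ is a normalized truncation of $(\lambda_i^{-t})_{t\ge0}$. This sequence depends continuously on $\lambda_i$ in $\ell^2$, and its truncations have norm at least one. We can therefore choose distinct $\lambda_i\in[a,a+\varepsilon/3]$ with $\|f_i-f_j\|^2\le\eta$ for all $i,j$ and all $N$.

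Suppose that a balanced tuning exists. By (5), $G=\operatorname{diag}\{G',R^{-1}\}$, where primes denote leading $3\times3$ blocks. So $F$ is block triangular. Its leading block is similar to $(I+X)^{-1}\operatorname{diag}\{\lambda_i\}$, where $X=P'^{1/2}G'P'^{1/2}$. Stability forces $X\succ(a-1)I$.

Put $q_i=P_i(O^{\mathrm T}O)_{ii}$. Since $G\preceq O^{\mathrm T}O$, the Gram matrix of the vectors $\sqrt{q_i}f_i$ dominates $X$. Testing it on $f_i-f_j$ with $j\ne i$ gives $(a-1)/q_i<\eta$ for each $i$.

Now apply (4) to the correction $z_0$ for which unit $i$ produces the weighted output $f_i$. This gives the middle inequality in
$$9-3\eta\le\|f_1+f_2+f_3\|^2<6+\sum_{i=1}^3\frac1{q_i}<6+\frac{3\eta}{a-1}.$$
The two ends are equal by the choice of $\eta$, which is a contradiction. $\square$

## 6 Conclusions

Convergence and stability of iterative DMHE cannot always be reconciled by tuning. For plants with a shared dominant mode and regular weight blocks, a bounded error gain at long horizons is attainable exactly when $\omega\tau\le2$. For fully measured plants with unit noise weight, the undamped scheme can always be balanced up to the norm $1+\sqrt2$, and this constant cannot be increased. For general sensors, the corresponding constant is $1$.

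The lower bounds concern unconstrained estimators with convergent iterations. They do not cover a divergent iteration stopped after finitely many steps. The long-horizon criterion for a dominant complex pair, and the fully measured threshold when $R$ is also tuned, remain open.
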